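# No-Gap Second Order Conditions for Control-Affine Hammerstein Equations of Abel Type with Arbitrary Switching Sets, with Application to Parabolic Boundary Control

Claude

*Autonomous unpublished manuscript*

**Summary:** We study box constrained control problems for a scalar Hammerstein–Volterra equation with a singularity of order $\alpha\in(0,1)$. For bounded adjoint states, the $L_2$-coercivity in the sufficiency theorem of Goldberg and Tröltzsch is relaxed to coercivity in a weaker seminorm. The main result concerns control-affine problems with a kernel of Abel type, regular data, and a compactness condition on the observation operator. For these, quadratic growth in $H^{-(1-\alpha)/2}$ is characterized without any structural assumption on the zero set of the switching function. The criterion differs from the necessary conditions only in the strictness of two inequalities. It is applied to the control of the heat transfer coefficient in the one-dimensional heat equation.

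**AMS 2020 Subject Classification:** Primary: 49K21, 49K20; Secondary: 45D05, 31C15

**Key words:** Second order optimality conditions, weakly singular integral equation, singular control, Riesz energy.

## 1. Introduction

Sufficient conditions for non-convex control problems usually require the second variation to be coercive in $L_2$. For weakly singular Hammerstein equations, and hence for one-dimensional parabolic boundary control, such a theorem is due to Goldberg and Tröltzsch [15, Theorems 3 and 4]. For problems satisfying a strengthened Legendre condition, the gap to the necessary conditions has since been closed. See Bonnans [5], Casas and Tröltzsch [8] and, for strong minima, Bayen, Bonnans and Silva [4].

Less is known if the control enters affinely. Casas [6] and Casas and Mateos [7] require coercivity in a state norm on a cone larger than that of the necessary condition; Fuica and Jork [13] give recent criteria for this. The bang-bang theory of Casas, D. Wachsmuth and G. Wachsmuth [9] and the explicit no-gap conditions of Christof and Wachsmuth [10] assume a non-degenerate switching function. Singular arcs are treated by Aronna et al. [2], [3] through the Goh transformation, for finitely many arcs and bounded control operators. For singular controls of weakly singular equations we know only of necessary conditions, see [14], [19]. One obstacle is that box constraints are not polyhedric in Sobolev spaces of negative order [11].

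In this paper we first extend the sufficiency theorem of [15] to a weaker seminorm (Theorem 4). Our main result, Theorem 5, treats affine problems under the regularity and compactness assumptions (A3), (A4) of Section 3. There the condition of [15] can never hold. We replace it by one that is necessary and sufficient for quadratic growth in $H^{-(1-\alpha)/2}$. If the switching function has a zero, no stronger norm of the scale $H^s$ admits such growth. The zero set may contain infinitely many arcs, accumulating switches or Cantor sets.

The problem is that of [15]: minimize

$$J(x,u)=\Phi\big(Sg(x,u,\cdot)-q\big)+\int_0^T f(x(t),u(t),t)\,dt \tag{1.1}$$

subject to

$$x(t)=c(t)+\int_0^t k(t,s)\,g(x(s),u(s),s)\,ds\quad\text{on }[0,T], \tag{1.2}$$

$$u_1\le u(t)\le u_2\quad\text{a.e. on }[0,T]. \tag{1.3}$$

Here $H$ is a real Hilbert space, $q\in H$, $\Phi\in C^2(H)$, $S:L_2(0,T)\to H$ is linear and continuous, $c\in C[0,T]$, and $u_1<u_2$. We assume:

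**(A1)** $k$ is continuous on $D=\{0\le s<t\le T\}$ and $|k(t,s)|\le C(t-s)^{-\alpha}$, where $0<\alpha<1$.

**(A2)** With a measurable weight $0\le\nu(t)\le1$,

$$f=f^0(x,t)+f^1(x,t)u+\nu(t)f^2(x,u,t),\qquad g=g^0(x,t)+g^1(x,t)u+\nu(t)g^2(x,u,t).$$

The $f^i,g^i$ are measurable in $t$ and twice differentiable in $(x,u)$. On bounded sets, they and these derivatives are bounded and uniformly continuous in $(x,u)$, uniformly in $t$.

The choice $\nu=1$ gives the general problem, and $\nu=0$ the affine one.

We put $\beta=1-\alpha$ and $\sigma=\beta/2$. We write $\|\cdot\|$ for the $L_\infty$-norm, $\|\cdot\|_p$ for the $L_p$-norm, and $\langle\cdot,\cdot\rangle$ for pairings extending the $L_2$-product. Further, $C^\theta$ is the Hölder space on $[0,T]$, $\Delta_hy=y(\cdot+h)-y$, and $C$ is a generic constant. Controls are extended by zero to $\mathbb R$. The linear integral operator in (1.2) is denoted by $K$, and

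$$Av(t)=\int_0^t(t-s)^{-\alpha}v(s)\,ds,\qquad Wv(t)=\int_{\mathbb R}|t-s|^{-\alpha}v(s)\,ds .$$

Let $U_{ad}$ be the set (1.3), and fix a feasible pair $(x_0,u_0)$. Elements $v\in U_{ad}-u_0$ are called *admissible*. Controls near $u_0$ have a unique state (Lemma 4), so the problem locally takes the form

$$j(u)=\min!,\qquad u\in U_{ad}. \tag{1.4}$$

Let $V$ be the Hilbert space of distributions $w$ supported in $[0,T]$ with finite Riesz energy

$$\|w\|_V^2=c_\alpha\int_{\mathbb R}|\zeta|^{-\beta}|\hat w(\zeta)|^2\,d\zeta .$$

The constant $c_\alpha>0$ is chosen so that the inner product is $[v,w]=\langle Wv,w\rangle$ on $L_2(0,T)$. We study the inequality

$$j(u_0+v)\ge j(u_0)+\delta\|v\|_V^2. \tag{1.5}$$

The control $u_0$ is *locally optimal* if (1.5) holds with $\delta=0$ for all admissible $v$ with small $\|v\|$. If some $\delta>0$ is possible, we speak of *$L_\infty$-growth*. If (1.5) holds with $\delta>0$ for all admissible $v$ with small $\|v\|_V$, we speak of *$V$-growth*. On $U_{ad}$ the $V$-norm induces the weak-star topology, so $V$-growth implies strict local optimality in every $L_p$.

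## 2. Necessary and Sufficient Conditions for (1.4)

In this section $j$ is any functional with the properties (B1–3) below. The integral equation enters only in Section 3.

The norm of $V$ is equivalent to that of $H^{-\sigma}(\mathbb R)$. Its dual is $V^*=H^\sigma(0,T)$, normed by

$$\|\psi\|_{V^*}^2=\|\psi\|_2^2+\iint|\psi(t)-\psi(s)|^2|t-s|^{-1-\beta}\,ds\,dt .$$

We use the following standard facts, valid since $0<\sigma<1/2$ (cf. [17, Chapter 3]).

**(V1)** The embeddings $V^*\subset L_2\subset V$ are compact and dense, and smooth functions are dense in $V^*$.

**(V2)** For $\theta>\sigma$, multiplication by $m\in C^\theta$ has norm at most $C\|m\|_{C^\theta}$ in $V^*$ and in $V$.

**(V3)** $\|\psi^\pm\|_{V^*}\le\|\psi\|_{V^*}$.

**(V4)** There are $0\le\chi_n\in C_c^\infty(0,T)$ with $\chi_n\psi\to\psi$ in $V^*$ for every $\psi\in V^*$.

Call a kernel $k_1$ *regular* if it is continuous on $\bar D$, of class $C^1$ in $D$, and $|\nabla k_1|\le C(t-s)^{-\alpha}$. We also need:

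**(V5)** $A:V\to V^*$ is continuous. Volterra operators with regular kernels are compact from $V$ to $V^*$, and so are $mA-Am$ and $mW-Wm$ for $m\in C^\beta$.

Indeed, the Fourier multiplier of $A$ has modulus $\Gamma(\beta)|\zeta|^{-\beta}$. An operator with regular kernel and its adjoint map $L_2$ into $H^1$, as differentiation shows. By duality and interpolation it maps $(H^{1/2})^*$ into $H^{1/2}$, which gives the compactness. For smooth $m$ the kernel of $mA-Am$ is regular. A general $m\in C^\beta$ is a limit of smooth functions in $C^\theta$, $\sigma<\theta<\beta$, so (V2) applies. Finally, $W=A+A^*$.

We suppose that $j$ is defined on a $V$-neighbourhood of $u_0$ in $U_{ad}$, and that there are $\varphi,R\in C^\beta$ with the following properties, where

$$Z=\{t\in[0,T]:\varphi(t)=0\},\qquad Z_-=\{t\in Z:R(t)\le0\}.$$

**(B1)** For admissible $v$ we have $\varphi v\ge0$ a.e., and

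$$j(u_0+v)-j(u_0)=\langle\varphi,v\rangle+\tfrac12Q(v)+o(\|v\|_V^2)\quad\text{as }\|v\|_V\to0. \tag{2.1}$$

**(B2)** $Q(w)=[Rw,w]+Q_1(w)$, where $Q_1$ is a continuous, weakly sequentially lower semicontinuous quadratic form on $V$. Moreover, $Q_1(w_n)\to0$ whenever $w_n\rightharpoonup0$ and the supports of $w_n$ shrink to a point of $Z_-$.

**(B3)** For some $\lambda\in(\beta,1)$, locally uniformly in $(0,T)$,

$$\Delta_h\varphi=R\,W\Delta_hu_0+O(h^\lambda)\quad\text{as }h\downarrow0. \tag{2.2}$$

We call $\varphi$ *steep at* $\tau\in[0,T]$ if

$$\int_I\frac{dt}{|\varphi(t)|}\le C|I|^\alpha \tag{2.3}$$

for all intervals $I$ in some neighbourhood of $\tau$ in $[0,T]$. These points form a relatively open set containing $[0,T]\setminus Z$.

Steepness is equivalent to a Hardy type inequality. The self-improvement in the following proof is familiar from the theory of Muckenhoupt weights; compare [12] for powers of distance functions.

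**Lemma 1:** *For a compact interval $I_0\subset[0,T]$ the following are equivalent.*

(a) *(2.3) holds for all intervals $I\subset I_0$.*

(b) *For all $v\in L_\infty$ vanishing outside $I_0$,*

$$\|v\|_V^2\le C\|v\|\int|\varphi v|\,dt. \tag{2.4}$$

(c) *(2.4) holds for the characteristic functions of all measurable subsets of $I_0$.*

**Proof:** Divide an interval $I\subset I_0$ into $2^n$ closed intervals of length $\ell_n=2^{-n}|I|$. Let $E_n$ be the union, and $N_n$ the number, of those containing a point with $|\varphi|\le\ell_n^\beta$. Then $E_{n+1}\subset E_n$. Also $|\varphi|\le C\ell_n^\beta$ on $E_n$, and $|\varphi|>\ell_n^\beta$ on $I\setminus E_n$. Put $y_n=2^{-n\alpha}N_n$, so that $y_0\le1$. We compare (a)–(c) with the statement

$$y_n\le C\vartheta^n,\quad\text{with } C \text{ and } \vartheta<1 \text{ independent of } I,n. \tag{2.5}$$

*(a) implies (2.5).* On $E_n$ we have $\sum_{i\ge n}\ell_i^{-\beta}1_{E_i}\le C/|\varphi|$. Integration over the $N_n$ intervals of $E_n$ gives $\sum_{i\ge n}y_i\le Cy_n$. Hence these tails decrease geometrically.

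*(c) implies (2.5).* Let $N_n>0$. The sum of $\ell_i^{-\alpha}$ over all $i$ with $\ell_i\ge|t-s|$ is at most $C|t-s|^{-\alpha}$. For $i\le n$, the set $E_n$ is covered by $N_i$ intervals of level $i$. Thus the Cauchy–Schwarz inequality and (c) yield

$$\sum_{i=0}^n\ell_i^{-\alpha}\frac{|E_n|^2}{N_i}\le C\|1_{E_n}\|_V^2\le C\ell_n^\beta|E_n| .$$

As $|E_n|=N_n\ell_n$, this means $\sum_{i\le n}1/y_i\le C/y_n$. Hence these partial sums increase geometrically, and (2.5) follows.

*(2.5) implies (a).* The set $\bigcap E_n$ is null, so

$$\int_I\frac{dt}{|\varphi|}\le|I|^\alpha+\sum_n|E_n|\ell_{n+1}^{-\beta}=|I|^\alpha\Big(1+2^\beta\sum_ny_n\Big).$$

*(2.5) implies (b).* We claim that

$$\int_{\{s\in I_0:\ |\varphi(s)|\le\eta\}}|t-s|^{-\alpha}ds\le C\eta\qquad(t\in I_0,\ \eta\ge0).$$

It suffices to take $\eta=\ell^\beta>0$. The region $|t-s|\le\ell$ contributes at most $C\eta$. For $2^n\ell\le|I_0|$ take $I=I_0\cap[t-2^{n+1}\ell,t+2^{n+1}\ell]$. Then $\ell\le\ell_n\le4\ell$, so $I\cap\{|\varphi|\le\eta\}\subset E_n$. The region $2^n\ell<|t-s|\le2^{n+1}\ell$ therefore contributes at most $4y_n\eta\le C\vartheta^n\eta$. This proves the claim. By symmetry,

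$$\|v\|_V^2\le2\int|v(t)|\int_{\{|\varphi(s)|\le|\varphi(t)|\}}\frac{|v(s)|}{|t-s|^\alpha}\,ds\,dt\le C\|v\|\int|\varphi v|\,dt.$$

Finally, (b) contains (c). ∎

The next lemma is a counterpart of the separation of phases in the fractional obstacle problem of Allen, Lindgren and Petrosyan [1]. We derive it from the classical maximum principle for Riesz potentials [16].

**Lemma 2:** *After modification on a null set, $u_0$ is continuous on $\Omega=(0,T)\setminus Z_-$.*

**Proof:** Let $v$ be bounded with compact support, and $P=Wv$. By Plancherel's theorem, the form

$$\mathcal E(P,\psi)=\iint_{\mathbb R^2}\frac{(P(t)-P(s))(\psi(t)-\psi(s))}{|t-s|^{1+\beta}}\,ds\,dt$$

satisfies $\mathcal E(P,P)<\infty$ and $\mathcal E(P,\psi)=c'\langle v,\psi\rangle$ for $\psi\in H^\sigma(\mathbb R)$, where $c'>0$. This has two consequences.

(i) If $\mu>0$ and $P\le\mu$ a.e. on $\{v>0\}$, then $P\le\mu$ everywhere. Indeed, $\psi=(P-\mu)^+$ is continuous with compact support, and $\mathcal E(\psi,\psi)\le\mathcal E(P,\psi)\le0$.

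(ii) If $P\in C^\lambda(\mathbb R)$, then $v$ is continuous. Indeed, $c'v(t)=2\int(P(t)-P(s))|t-s|^{-1-\beta}ds$ a.e., and this integral converges uniformly because $\lambda>\beta$.

Next, for $\chi\in C_c^\infty(0,T)$ we have, uniformly on $\mathbb R$,

$$W(\chi\Delta_hu_0)=\chi\,W\Delta_hu_0+O(h). \tag{2.6}$$

To see this, put $m_t(s)=(\chi(s)-\chi(t))|t-s|^{-\alpha}$. The difference of the two terms at $t$ is $\int(m_t(s-h)-m_t(s))u_0(s)\,ds$, and $|m_t'(s)|\le C|t-s|^{-\alpha}$.

Outside $Z$ the control is locally constant by (B1). Let $\tau\in Z\cap\Omega$. Choose $\chi\ge0$ equal to $1$ near $\tau$, with $R>0$ on its support, and put $v_h=\chi\Delta_hu_0$. By (B1), $\Delta_h\varphi\,\Delta_hu_0\le0$ a.e. on this support for small $h$. So (2.2) and (2.6) give $Wv_h\le Ch^\lambda$ a.e. on $\{v_h>0\}$, and $Wv_h\ge-Ch^\lambda$ a.e. on $\{v_h<0\}$. By (i), $|Wv_h|\le Ch^\lambda$ on $\mathbb R$.

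Since $\Delta_h(\chi u_0)-v_h$ is $O(h)$ with bounded support, $W(\chi u_0)\in C^\lambda(\mathbb R)$. By (ii), $\chi u_0$ is continuous. ∎

Consequently the sets $O_+=\{t\in\Omega:u_0(t)<u_2\}$ and $O_-=\{t\in\Omega:u_0(t)>u_1\}$ are open and cover $\Omega$. Let $M_\pm$ consist of the non-negative measures in $V$ with compact support in $Z\cap O_\pm$. Our *critical cone* is

$$\mathcal C=\text{closure in }V\text{ of }M_+-M_- . \tag{2.7}$$

Let $\mathcal T$ be the closed convex cone in $V$ generated by the admissible $v$. The following proof adapts the truncation argument of Mignot [18].

**Lemma 3:** *Let $\varphi$ be steep at every point of $Z_-$. If $w\in\mathcal T$ and $\langle\varphi,w\rangle=0$, then $w\in\mathcal C$.*

**Proof:** Write $w=\lim w_i$ with positive multiples $w_i$ of admissible functions. Then $\int|\varphi w_i|\,dt=\langle\varphi,w_i\rangle\to0$. Hence

$$\langle\psi,w\rangle=0\quad\text{if }\psi\in V^*,\ |\psi|\le C|\varphi|. \tag{2.8}$$

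Let $\psi\in V^*$ be non-negative on $\mathcal C$. By separation it suffices to prove $\langle\psi,w\rangle\ge0$. By (V4) and a partition of unity, we need only show $\langle\chi\psi,w\rangle\ge0$ for $0\le\chi\in C_c^\infty(0,T)$ of the following two kinds.

*First, let $\chi$ be supported in an open interval $I_0$ on which (2.3) holds.* It is enough to show that $w$ vanishes on $I_0$. For a test function $\psi_0$ on $I_0$ and $0<\eta\le1$, put $\psi_\eta=\psi_0(1-|\varphi|/\eta)^+$. Then

$$|\psi_\eta(t)-\psi_\eta(s)|\le C\min(1,|t-s|^\beta/\eta),$$

and $|\{\psi_\eta\ne0\}|\le C\eta$ by (2.3). Thus $\|\psi_\eta\|_{V^*}^2\le C|\{\psi_\eta\neq0\}|/\eta\le C$, and $\psi_\eta\rightharpoonup0$ as $\eta\to0$. By (2.8), $\langle\psi_0,w\rangle=\langle\psi_\eta,w\rangle\to0$.

*Second, let $\chi$ be supported in $O_+$ or $O_-$.* By symmetry we consider $O_+$. We claim that $\chi\psi$ lies in the closure of the convex cone

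$$\{\psi'-\mu|\varphi|:\ 0\le\psi'\in V^*,\ \mu\ge0\}.$$

Otherwise separation gives $m\in V$ with $m\ge0$, $\langle|\varphi|,m\rangle\le0$ and $\langle\chi\psi,m\rangle<0$. Such an $m$ is a measure supported in $Z$. Then $\chi m\in M_+$, contrary to the choice of $\psi$.

Thus $\chi\psi=\lim\psi_n$ with $\psi_n^-\le\mu_n|\varphi|$. By (V3) and convergence in $L_2$, we have $\psi_n^-\rightharpoonup(\chi\psi)^-$ in $V^*$. So (2.8) gives $\langle(\chi\psi)^-,w\rangle=0$.

The open set $O_+\cap O_-$ lies in $Z$, and non-negative test functions on it belong to $M_+\cap M_-$. Hence $\psi=0$ a.e. there. Therefore $(\chi\psi)^+$ vanishes a.e. outside $\{u_0=u_1\}$, and on that set $w_i\ge0$. It follows that $\langle(\chi\psi)^+,w\rangle\ge0$. ∎

We come to the necessary conditions. A measure on $Z$ can in general be approximated only by variations that leave $Z$. The point of the proof is that their first order cost can be made negligible, so that no curvature term in the sense of [10] appears.

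**Theorem 1:** *Assume (B1–3), and let (1.5) hold with some $\delta\ge0$ for all admissible $v$ with small $\|v\|$. Then*

$$Q(w)\ge2\delta\|w\|_V^2\quad\text{for all }w\in\mathcal C,$$

*and $\varphi$ is steep at every $\tau\in Z$ with $R(\tau)<0$. If $\delta>0$, it is steep at every $\tau\in Z_-$.*

**Proof:** Let $m\in M_\pm$. Let $m^r$ be its convolution with a smooth probability density $r^{-1}\varrho(\cdot/r)$ supported in $[-r,r]$. As $r\to0$, dominated convergence gives $m^r\to m$ in $V$ and

$$r^\beta\|m^r\|_2^2=C\int|\zeta|^{-\beta}|\hat m|^2\,|r\zeta|^\beta|\hat\varrho(r\zeta)|^2\,d\zeta\to0 .$$

Fix $\varepsilon>0$ and put $e_r=(m^r-\varepsilon^2r^{-\beta})^+$. Then $\|e_r\|_1\le\varepsilon^{-2}r^\beta\|m^r\|_2^2\to0$. Since $0\le e_r\le m^r$ and the kernel of $W$ is positive,

$$\|e_r\|_V^2\le[e_r,m^r].$$

So $e_r$ is bounded in $V$ and tends weakly to zero. The same inequality then shows $\|e_r\|_V\to0$. Hence

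$$\tilde m^r:=\min(m^r,\varepsilon^2r^{-\beta})\to m\quad\text{in }V .$$

For $w=m_+-m_-$ with $m_\pm\in M_\pm$, put $\rho=r^\beta/\varepsilon$ and $v=\rho(\tilde m_+^r-\tilde m_-^r)$. Then $\|v\|\le\varepsilon$. By Lemma 2, $u_0$ stays away from $u_2$ near the support of $m_+$, and from $u_1$ near that of $m_-$. So $v$ is admissible for small $\varepsilon$ and $r$.

On the support of $v$ we have $|\varphi|\le Cr^\beta=C\varepsilon\rho$. Thus $\langle\varphi,v\rangle\le C\varepsilon\rho^2$, with $C$ independent of $\varepsilon$ and $r$. Insert $v$ into (1.5) and (2.1), divide by $\rho^2$ and let $r\to0$. We obtain

$$C\varepsilon+\tfrac12Q(w)\ge\delta\|w\|_V^2 .$$

Letting $\varepsilon\to0$ and using the continuity of $Q$ proves the first assertion.

Now let $\tau\in Z_-$. Uniformly for bounded $v$ supported in $[\tau-r,\tau+r]$, as $r\to0$,

$$[Rv,v]=(R(\tau)+o(1))\|v\|_V^2,\qquad Q_1(v)=o(1)\|v\|_V^2 . \tag{2.9}$$

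For the first relation, note that on this interval $R-R(\tau)$ coincides with its truncation at the levels $\pm Cr^\beta$. The truncation tends to zero in $C^\theta$ for $\theta<\beta$, and (V2) applies. For the second, note that no non-zero element of $V$ is supported at one point. So normalized functions with shrinking supports tend weakly to zero, and (B2) applies.

By (2.1) and (2.9), every such $v$ that is admissible and satisfies (1.5) obeys

$$\langle\varphi,v\rangle\ge\big(\delta+\tfrac12|R(\tau)|-o(1)\big)\|v\|_V^2. \tag{2.10}$$

If $\delta>0$ or $R(\tau)<0$, fix $r$ so that the factor is bounded below by a positive constant. Split a measurable set $E\subset[\tau-r,\tau+r]\cap[0,T]$ into the part $E'$ where $u_0\le(u_1+u_2)/2$ and the remainder $E''$. Applying (2.10) to $\varepsilon1_{E'}$ and $-\varepsilon1_{E''}$, with a fixed small $\varepsilon$, gives statement (c) of Lemma 1. ∎

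**Theorem 2:** *Assume (B1–3). Then $L_\infty$-growth holds if and only if*

$$\varphi\text{ is steep at every point of }Z_-,\quad\text{and}\quad Q(w)>0\ \text{ for all }w\in\mathcal C\setminus\{0\}. \tag{2.11}$$

**Proof:** Necessity is contained in Theorem 1. For sufficiency we use the customary indirect argument for Legendre forms (cf. [5]). If growth fails, there are admissible $v_n$ with $\|v_n\|\to0$, $\rho_n=\|v_n\|_V>0$ and $j(u_0+v_n)-j(u_0)<\rho_n^2/n$. We may assume $w_n=v_n/\rho_n\rightharpoonup w\in\mathcal T$. By (B1),

$$0\le\langle\varphi,v_n\rangle\le C\rho_n^2,\qquad\limsup Q(w_n)\le0 .$$

Hence $\langle\varphi,w\rangle=0$, and $w\in\mathcal C$ by Lemma 3.

The points at which $\varphi$ is not steep form a compact set on which $R>0$. Choose $r_0>0$ with $R>r_0$ on this set, and put $\tilde R=\max(R,r_0)$. The support of $\tilde R-R$ is covered by finitely many intervals to which Lemma 1 applies. Splitting accordingly, we find

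$$\|(\tilde R-R)v_n\|_V^2\le C\|v_n\|\,\langle\varphi,v_n\rangle=o(\rho_n^2). \tag{2.12}$$

In particular $(\tilde R-R)w=0$. So the form $\tilde Q(w')=[\tilde Rw',w']+Q_1(w')$ satisfies $\tilde Q(w)=Q(w)$ and $\limsup\tilde Q(w_n)\le0$.

By (V5),

$$\tilde Q(w')=\|\tilde R^{1/2}w'\|_V^2+Q_2(w'),$$

where $Q_2$ is weakly sequentially lower semicontinuous. Thus $Q(w)\le0$, and (2.11) gives $w=0$. Then $\liminf Q_2(w_n)\ge0$, so $\|\tilde R^{1/2}w_n\|_V\to0$. Since $\tilde R^{-1/2}\in C^\beta$, this contradicts $\|w_n\|_V=1$ by (V2). ∎

The sign of $R$ also governs the size of the neighbourhood in which (1.5) holds.

**Theorem 3:** *Assume (B1–3). If $Z_-$ is empty, then (2.11) is equivalent to $V$-growth. If $Z_-$ meets $(0,T)$, then $V$-growth fails.*

**Proof:** Let $Z_-$ be empty. Only sufficiency needs proof. Repeat the preceding argument with $\|v_n\|_V\to0$ in place of $\|v_n\|\to0$, choosing $r_0$ with $R>r_0$ on $Z$. Then $|\tilde R-R|\le C|\varphi|$. Splitting the integral defining $Wv$ at the distance $\|v\|_1/\|v\|$ gives $\|Wv\|\le C\|v\|^\alpha\|v\|_1^\beta$. Therefore

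$$\|(\tilde R-R)v_n\|_V^2\le C\langle\varphi,v_n\rangle^{1+\beta}=o(\rho_n^2),$$

which replaces (2.12).

Now suppose that $V$-growth holds and $\tau\in Z_-\cap(0,T)$. By Theorem 1, $\varphi$ is steep at $\tau$. Hence $Z$ is null near $\tau$, and there $u_0\in\{u_1,u_2\}$ a.e. Admissible functions with small support are small in $V$. So, by (2.9) and (2.10), there is an open interval $I\ni\tau$ such that all admissible $v$ supported in $I$ satisfy

$$2\langle\varphi,v\rangle\ge(|R(\tau)|+\delta)\|v\|_V^2,\qquad-[Rv,v]\le(|R(\tau)|+\delta/2)\|v\|_V^2 .$$

Take $I$ so small that $Z\cap I$ is null, and choose $t_1<\tau<t_2$ in $I\setminus Z$. The control is constant near $t_1$ and near $t_2$. Let $\bar u$ be its restriction to $[t_1,t_2]$, continued to $\mathbb R$ by these constants, and put $v_h=\Delta_h\bar u$.

For small $h$, the function $v_h$ is supported in $[t_1,t_2]$. It equals $\chi\Delta_hu_0$ for a fixed smooth $\chi$ that is $1$ on $[t_1,t_2]$ and is supported close to this interval. By (2.2) and (2.6),

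$$\Delta_h\varphi=R\,Wv_h+O(h^\lambda)\quad\text{on }[t_1,t_2]. \tag{2.13}$$

Both $v_h$ and $-v_h(\cdot-h)$ are admissible, because each replaces $u_0$ locally by a translate. They have the same $V$-norm. Adding their inequalities gives

$$(|R(\tau)|+\delta)\|v_h\|_V^2\le-\langle\Delta_h\varphi,v_h\rangle\le(|R(\tau)|+\delta/2)\|v_h\|_V^2+Ch^\lambda\|v_h\|_1 .$$

Since $|v_h|$ takes only the values $0$ and $u_2-u_1$, the quantities $\|v_h\|_1$ and $\|v_h\|_2^2$ are proportional. Thus

$$\|v_h\|_V^2\le Ch^\lambda\|v_h\|_2^2. \tag{2.14}$$

Write $|\hat v_h|^2=|e^{ih\zeta}-1|^2F(\zeta)$. Here $\zeta^2F$ is continuous, since the distribution $\bar u'$ has compact support. Suppose that $\|v_h\|_2^2=O(h^\theta)$ with $0\le\theta\le1$, as is true for $\theta=0$. Then (2.14) yields

$$\int_{1\le h|\zeta|\le2}F\,d\zeta=O(h^{\theta+\lambda-\beta}).$$

Since $0<\theta+\lambda-\beta<2$, summation over dyadic frequencies gives

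$$\|v_h\|_2^2\le C\int\min(1,h^2\zeta^2)F\,d\zeta=O(h^{\theta+\lambda-\beta}).$$

After finitely many steps we reach $\|v_h\|_1=o(h)$. Hence $\bar u'=0$ and $v_h=0$.

Now (2.13) gives $\varphi(\tau+h)=O(h^\lambda)$, so $\int_\tau^{\tau+h}dt/|\varphi|\ge h^{1-\lambda}/C$. As $1-\lambda<\alpha$, this contradicts steepness. ∎

**Remark 1:** Let $\tau\in Z\cap(0,T)$. If $R(\tau)=0$, then (2.2) shows in the same way that $\varphi$ is not steep at $\tau$. If $R(\tau)<0$ and $u_0$ has an isolated jump between its bounds at $\tau$, then (2.2) gives

$$|\varphi(t)|\sim\beta^{-1}|R(\tau)|(u_2-u_1)|t-\tau|^\beta,$$

so $\varphi$ is steep at $\tau$.

**Remark 2:** If $Z\neq\emptyset$, the Sobolev order in (1.5) cannot be raised. In an interval of length $h$ meeting $Z$ there is a set $E$ with $|E|\ge h/2$ such that one of $v=\pm\varepsilon1_E$ is admissible. By (2.1), the increase of $j$ is $O(h^{1+\beta})$. For $0\le s<\sigma$ this is of smaller order than $\|v\|_{H^{-s}}^2\ge\varepsilon^2h^{1+2s}/C$.

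## 3. Necessary and Sufficient Conditions for (1.1–3)

Functions written without arguments are evaluated along $(x_0(t),u_0(t),t)$. Put $e_0=Sg-q$. The operators $\mathrm{Id}-Kg_x$, $\mathrm{Id}-g_xK$ and $\mathrm{Id}-K^*g_x$ are invertible in $L_2$ and $L_\infty$, since their integral parts are contractions in exponentially weighted norms. Define the adjoint state, the Hamiltonian and the switching function by

$$p=S^*\Phi'(e_0)+K^*(f_x+g_xp),\qquad\mathcal H=f+p(t)g,\qquad\varphi=\mathcal H_u. \tag{3.1}$$

The multiplier of [15] is $y=-\mathcal H_x$. We call $u_0$ *stationary* if $\varphi v\ge0$ a.e. for all admissible $v$. Locally optimal controls are stationary [15, Theorem 1].

Given $v$, let $z$ and $\omega$ solve the linearized equation $z=K\omega$, $\omega=g_xz+g_uv$. The second variation is

$$Q(v)=(\Phi''(e_0)S\omega,S\omega)_H+\int_0^T(\mathcal H_{xx}z^2+2\mathcal H_{xu}zv+\mathcal H_{uu}v^2)\,dt. \tag{3.2}$$

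We compare it with the seminorm $\gamma$ given by

$$\gamma(v)^2=\int_0^T\nu v^2dt+\|K(g_uv)\|_2^2+\|K^*(\mathcal H_{xu}v)\|_2^2+\|S(g_uv)\|_H^2 .$$

For the affine case we need two further assumptions.

**(A3)** $\nu=0$, and $f^0,f^1,g^0,g^1\in C^2(\mathbb R\times[0,T])$. The kernel is $k=\kappa(t-s)^{-\alpha}+k_1$, with a constant $\kappa>0$ and a regular $k_1$. The functions $c$ and $S^*\Phi'(e_0)$ belong to $C^\beta$ and are locally Lipschitz in $(0,T)$.

The operator with kernel $k_1$ and its adjoint map $L_\infty$ into the Lipschitz functions. So under (A3), $K$ and $K^*$ map $L_\infty$ into $C^\beta$. Hence $x_0$, $p$, $\varphi$ and

$$a=\mathcal H_{xu},\qquad b=g_u,\qquad R=\kappa ab$$

belong to $C^\beta$. The function $R$ plays the part of the Kelley coefficient for ordinary differential equations. On $Z$ we have $pg^1=-f^1$, so that

$$R=\kappa(g^1f^1_x-f^1g^1_x)\quad\text{on }Z. \tag{3.3}$$

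**(A4)** $S$ extends continuously to $V$. Either this extension is compact, or $\Phi''(e_0)\ge0$ and $w\mapsto S(\chi w)$ is compact on $V$ for some smooth $\chi$ equal to $1$ near $Z_-$.

In particular, (A4) holds for $S=0$.

**Lemma 4:** *Assume (A1), (A2) and $S^*\Phi'(e_0)\in L_\infty$. For admissible $v$ with small $\|v\|$, the control $u_0+v$ has a unique state, and*

$$j(u_0+v)-j(u_0)=\langle\varphi,v\rangle+\tfrac12Q(v)+o(\gamma(v)^2)\quad\text{as }\|v\|\to0. \tag{3.4}$$

*Under (A3) and (A4), the state exists for small $\|v\|_V$, and (2.1) holds.*

**Proof:** With $u=u_0+v$, the increment $\tilde x=x-x_0$ has to solve

$$\tilde x=r+K\big(g(x_0+\tilde x,u)-g(x_0,u)\big),\qquad r=K\big(g(x_0,u)-g(x_0,u_0)\big). \tag{3.5}$$

Truncate $\tilde x$ at $\pm1$ inside $g$. The contraction principle in an exponentially weighted norm gives a continuous solution with $\|\tilde x\|\le C\|r\|$ and $\|\tilde x\|_2\le C\|r\|_2$. For small $\|r\|$ the truncation is inactive, and $\|r\|\le C\|v\|$. Uniqueness follows from the local Lipschitz continuity of $g$.

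Put $d=g(x,u)-g(x_0,u_0)$, so that $\tilde x=Kd$. By (3.1), $(\Phi'(e_0),Sd)_H=\langle p,d\rangle-\langle\mathcal H_x,\tilde x\rangle$. Hence

$$j(u)-j(u_0)=\int_0^T\big(\mathcal H(x,u)-\mathcal H-\mathcal H_x\tilde x\big)dt+\tfrac12(\Phi''(e_0)Sd,Sd)_H+o(\|Sd\|_H^2). \tag{3.6}$$

By (A2) the integrand equals

$$\varphi v+\tfrac12(\mathcal H_{xx}\tilde x^2+2\mathcal H_{xu}\tilde xv+\mathcal H_{uu}v^2)+\tfrac12(f^1_{xx}+pg^1_{xx})\tilde x^2v+o(1)(\tilde x^2+\nu v^2). \tag{3.7}$$

Here $o(1)\to0$ uniformly as $\|\tilde x\|+\|v\|\to0$. If $\nu=0$, then $\|\tilde x\|\to0$ suffices. Moreover,

$$e:=d-g_x\tilde x-g_uv=g^1_x\tilde xv+O(\tilde x^2+\nu v^2),$$

$$d-\omega=(\mathrm{Id}-g_xK)^{-1}e,\qquad\tilde x-z=K(d-\omega). \tag{3.8}$$

Let $\|v\|\to0$. We have $\|z\|_2+\|S\omega\|_H\le C\gamma(v)$ and $\|e\|_2\le C\|v\|(\|\tilde x\|_2+\gamma(v))$. By (3.8) we get first $\|\tilde x\|_2\le C\gamma(v)$ and then $\|d-\omega\|_2=o(\gamma(v))$. In particular,

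$$\langle\mathcal H_{xu}v,\tilde x-z\rangle=\langle K^*(\mathcal H_{xu}v),d-\omega\rangle=o(\gamma(v)^2).$$

So $\tilde x,d$ may be replaced by $z,\omega$ in the quadratic terms, and (3.4) follows.

Now assume (A3), (A4), and take admissible $v_n$ with $0<\rho_n=\|v_n\|_V\to0$. Then $v_n\to0$ weak-star. The functions $r_n=K(bv_n)$ are bounded in $C^\beta$ and tend to zero pointwise, hence uniformly. So the states exist and $\|\tilde x_n\|\to0$.

By (V2) and (V5), $\|\tilde x_n\|_2\le C\|r_n\|_{V^*}\le C\rho_n$. Then (3.5) shows that $\tilde x_n/\rho_n$ is bounded in $V^*$, hence relatively compact in $L_2$. Together with the weak-star convergence of $v_n$, this has two consequences:

- The integral of the cubic term in (3.7) is $o(\rho_n^2)$.
- $e_n/\rho_n\rightharpoonup0$ in $L_2$.

By (3.8) and (V1), $\|d_n-\omega_n\|_V=o(\rho_n)$. Therefore $\|\tilde x_n-z_n\|_{V^*}$ and $\|S(d_n-\omega_n)\|_H$ are $o(\rho_n)$. Inserting this into (3.6) and (3.7) proves (2.1). ∎

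**Theorem 4:** *Assume (A1), (A2) and $S^*\Phi'(e_0)\in L_\infty$. Suppose that $\delta>0$ and*

$$2\langle\varphi,v\rangle+Q(v)\ge\delta\gamma(v)^2$$

*for all admissible $v$ with small $\|v\|$. Then $j(u_0+v)\ge j(u_0)+\frac\delta4\gamma(v)^2$ for all admissible $v$ with small $\|v\|$.*

**Proof:** For small $\|v\|$, the remainder in (3.4) has modulus at most $\frac\delta4\gamma(v)^2$. ∎

**Remark 3:** Since $\gamma(v)\le C\|v\|_2$, the hypothesis holds if $u_0$ is stationary and $Q$ is coercive in $L_2$. This is Theorem 4 of [15]. The use of a state norm goes back to [6].

We assume $S^*\Phi'(e_0)\in L_\infty$, as in the remark following that theorem, because boundedness of $y$ alone is not enough. Take $H=\mathbb R$, $\Phi(e)=e$, $q=0$, $Sw=\int t^{-1/3}w\,dt$, $f=u^2$, $g=-u^3$ and $|u|\le1$. At $u_0=0$ we have $y=0$ and $Q(v)=2\|v\|_2^2$. But $j(u)=\int(u^2-t^{-1/3}u^3)\,dt$ has no local minimum there.

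We can now state the main result.

**Theorem 5:** *Assume (A1–4), and let $u_0$ be stationary. Let $\varphi$, $R$, $Q$ be as in this section. Then $u_0$ is continuous on $(0,T)\setminus Z_-$, so that the cone $\mathcal C$ of (2.7) is defined, and $Q$ extends continuously to $V$. Moreover:*

(a) *If $u_0$ is locally optimal, then $Q\ge0$ on $\mathcal C$, and $\varphi$ is steep at each of its zeros with $R<0$.*

(b) *$L_\infty$-growth holds if and only if $Q>0$ on $\mathcal C\setminus\{0\}$ and $\varphi$ is steep at each of its zeros with $R\le0$.*

(c) *If $R>0$ on $Z$, then $L_\infty$-growth, $V$-growth and positivity of $Q$ on $\mathcal C\setminus\{0\}$ are equivalent. Conversely, $V$-growth implies $R>0$ on $Z\cap(0,T)$.*

**Proof:** By Lemma 2 and Theorems 1–3 it suffices to verify (B1–3). Property (B1) follows from stationarity and Lemma 4.

*Property (B2).* The map $v\mapsto z=(\mathrm{Id}-Kg_x)^{-1}K(bv)$ is compact from $V$ to $L_2$. Since $z=K(g_xz)+K(bv)$, the map $v\mapsto z-\kappa A(bv)$ is compact from $V$ to $V^*$ by (V5). Write $\equiv$ for equality up to weakly sequentially continuous forms on $V$. Again by (V5),

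$$2\langle z,av\rangle\equiv2\kappa\langle A(bv),av\rangle\equiv\langle Av,Rv\rangle+\langle A(Rv),v\rangle=[Rv,v].$$

Consequently

$$Q(v)\equiv[Rv,v]+(\Phi''(e_0)S(bv),S(bv))_H .$$

By (A4) the last form is weakly sequentially lower semicontinuous, and it tends to zero along weak null sequences supported close to $Z_-$.

*Property (B3).* Put $\lambda=\beta+\frac12\min(\alpha,\beta)$. For $m\in C^\beta$ and $w\in L_\infty$,

$$\Delta_hA(mw)(t)-m(t)\Delta_hAw(t)=\int_0^T\big[(t+h-s)_+^{-\alpha}-(t-s)_+^{-\alpha}\big](m(s)-m(t))w(s)\,ds=O(h^\lambda).$$

To obtain the estimate, use $|m(s)-m(t)|\le C|t-s|^{\lambda-\beta}$. On $|t-s|\le2h$ the modulus of the bracket has integral $O(h^\beta)$, and elsewhere it is at most $Ch|t-s|^{-1-\alpha}$. The same estimate holds for $A^*$. Also, $A1$ and $A^*1$ are smooth in $(0,T)$.

Apply this to $x_0=c+K(g^0+bu_0)$ and $p=S^*\Phi'(e_0)+K^*(f^0_x+pg^0_x+au_0)$. Locally uniformly in $(0,T)$ we get

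$$\Delta_hx_0=\kappa b\,\Delta_hAu_0+O(h^\lambda),\qquad\Delta_hp=\kappa a\,\Delta_hA^*u_0+O(h^\lambda).$$

Taylor's formula for $\varphi=f^1(x_0,t)+pg^1(x_0,t)$ gives

$$\Delta_h\varphi=a\Delta_hx_0+b\Delta_hp+O(h^{2\beta}+h).$$

Since $A+A^*=W$ and $\lambda<\min(1,2\beta)$, this is (2.2). ∎

**Remark 4:** Under (A1–4) we have $|Q(v)|\le C\|v\|_V^2$, so $Q$ is never coercive in $L_2$. If $R$ vanishes at an interior zero of $\varphi$, then Theorem 5(b) and Remark 1 exclude (1.5) with $\delta>0$. By (3.3), this applies to every interior zero when $f^1=0$. In that case Theorems 4 and 5(a) remain valid, but we do not close the gap between them.

**Examples:** Let $k=(t-s)^{-\alpha}$, $c=0$ and $g=u$.

1. *The measures in $\mathcal C$ cannot be omitted.* Take $0\le u\le1$, $H=\mathbb R$, $q=0$, $Sw=\int w\,dt$, $\Phi(e)=-\mu e^2/2$ with $\mu>0$, and $f=(x+\varphi_0(t))u$. Here $\varphi_0\ge0$ is smooth, and its zero set $Z\subset(0,T)$ is a Lebesgue null set of Hausdorff dimension greater than $\alpha$. At $u_0=0$ we have $\varphi=\varphi_0$, $R=1$ and
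$$Q(w)=\|w\|_V^2-\mu\langle1,w\rangle^2 .$$
The cone $\mathcal C$ consists of the non-negative measures of finite energy on $Z$. The Riesz capacity $\operatorname{cap}Z=\sup_{0\neq m\in\mathcal C}m(Z)^2/\|m\|_V^2$ is positive by Frostman's theorem [16]. By Theorem 5, $V$-growth holds if $\mu\operatorname{cap}Z<1$, and $u_0$ is not locally optimal if $\mu\operatorname{cap}Z>1$. In both cases the cone in the necessary condition of [15, Theorem 2] is $\{0\}$.

2. *The two kinds of growth differ.* Take $|u|\le1$, $S=0$, $f=-xu$ and $u_0=\operatorname{sign}(t-T/2)$. Then $\varphi=-Wu_0$, so $u_0$ is stationary, $Z=\{T/2\}$, $R=-1$ and $\mathcal C=\{0\}$. By Remark 1 and Theorem 5, $L_\infty$-growth holds and $V$-growth fails.

## 4. Application to Boundary Control of the Heat Equation

We take the heat equation of [15, Section 4] with an affine boundary condition and an affine control cost. Minimize

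$$\frac12\int_0^1(Y(T,\xi)-q(\xi))^2d\xi+\int_0^T\big(f^0(x,t)+f^1(x,t)u\big)dt,\qquad x(t)=Y(t,1), \tag{4.1}$$

subject to (1.3) and

$$Y_t=Y_{\xi\xi},\quad Y(0,\xi)=0,\quad Y_\xi(t,0)=0,\quad Y_\xi(t,1)=g^0(x,t)+g^1(x,t)u. \tag{4.2}$$

Let $f^i,g^i$ be of class $C^2$, and let $q$ be Lipschitz. Solutions are defined by $Y(t,\xi)=\int_0^tG(\xi,t-s)g(x(s),u(s),s)\,ds$, where

$$G(\xi,t)=1+2\sum_{n\ge1}(-1)^n\cos(n\pi\xi)e^{-n^2\pi^2t}=\frac1{\sqrt{\pi t}}\sum_{n\in\mathbb Z}e^{-(\xi-1+2n)^2/4t}.$$

This is (1.1–3) with

$$H=L_2(0,1),\quad\Phi=\tfrac12\|\cdot\|_H^2,\quad c=0,\quad k(t,s)=G(1,t-s),\quad Sw=\int_0^TG(\cdot,T-s)w(s)\,ds .$$

We first verify (A3). The second series for $G$ gives $\alpha=1/2$, $\kappa=\pi^{-1/2}$ and a smooth $k_1$. It also shows that $\int_0^T|G_\xi(\xi,t)|\,dt$ is bounded for $0\le\xi<1$. Hence $e_0$ is Lipschitz.

The value $(S^*e_0)(t)$ is the convolution of the even $2$-periodic extension of $e_0$ with the heat kernel at time $T-t$, evaluated at $\xi=1$. Its $t$-derivative is therefore $O((T-t)^{-1/2})$. So $S^*e_0$ belongs to $C^{1/2}$ and is locally Lipschitz in $(0,T)$.

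For (A4), let $w\in L_2$ and $y_n(t)=\int_0^te^{-n^2\pi^2(t-s)}w(s)\,ds$. From $y_n'+n^2\pi^2y_n=w$ we get $y_n(T)^2\le2\langle y_n,w\rangle$. Summation and (V5) give

$$\|Sw\|_H^2=y_0(T)^2+2\sum_{n\ge1}y_n(T)^2\le2\langle Kw,w\rangle\le C\|w\|_V^2 .$$

If a smooth $\chi$ vanishes near $T$, then $w\mapsto S(\chi w)$ has a smooth kernel and is compact. Also $\Phi''=\mathrm{Id}$. Thus Theorem 5 applies to every stationary control of (4.1–2) with $\varphi(T)\ne0$ or $R(T)>0$.

This restriction disappears when the control is the heat transfer coefficient and has a positive price:

$$g^1=x_e(t)-x,\qquad f^1=\mu>0, \tag{4.3}$$

where $x_e\in C^2[0,T]$ is the exterior temperature. Then $\varphi=\mu+p(x_e-x_0)$, and (3.3) gives $R=\mu/\sqrt\pi>0$ on $Z$. The second variation is

$$Q(v)=\int_0^1\tilde Y(T,\xi)^2d\xi+\int_0^T\big((f^0_{xx}+pg^0_{xx})z^2-2pzv\big)dt,\qquad z=\tilde Y(\cdot,1).$$

Here $\tilde Y$ solves (4.2) with the last condition replaced by $\tilde Y_\xi(t,1)=(g^0_x-u_0)z+(x_e-x_0)v$. Theorem 5 now gives the following.

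**Corollary:** *Let $u_0$ be any stationary control of (4.1–3). Then $u_0$ is continuous in $(0,T)$. If it is locally optimal, then $Q\ge0$ on $\mathcal C$. Furthermore, $Q>0$ on $\mathcal C\setminus\{0\}$ if and only if there is $\delta>0$ such that*

$$j(u)\ge j(u_0)+\delta\|u-u_0\|^2_{H^{-1/4}(\mathbb R)}$$

*for all $u\in U_{ad}$ near $u_0$. It makes no difference whether "near" refers to the $L_\infty$-norm or to the weak-star topology.*
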